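\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\bw}{\rv{w}}
\newcommand{\tw}{\widetilde{\rv{w}}}
\newcommand{\bpsi}{\rv{\psi}}
\newcommand{\bx}{\rv{x}}
\newcommand{\by}{\rv{y}}
\newcommand{\bz}{\rv{z}}
\newcommand{\bu}{\rv{u}}
\newcommand{\bd}{\rv{d}}
\newcommand{\bs}{\rv{s}}
\newcommand{\bn}{\rv{n}}
\newcommand{\bg}{\rv{g}}
\newcommand{\bX}{\rv{X}}
\newcommand{\bN}{\rv{N}}

\begin{document}
\title{Safe Listening over Weakly-Connected Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
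\maketitle

\begin{abstract}
In a weakly-connected adaptive network, an agent that gives any fixed weight to a sending sub-network loses control of its own estimate. This paper asks whether the weights can be adapted so that listening is never worse than learning alone, whatever the senders transmit, and is still useful when the senders are right. Among smooth memoryless rules, and to first order in the step-size, a rule is shown to be safe in this sense if, and only if, it satisfies one differential inequality. For parameters of dimension one or two, the inequality forbids cooperation. In higher dimensions it is satisfied by a weight of the James--Stein type. The guarantee covers every receiving topology, heterogeneous costs, non-Gaussian gradient noise, and arbitrary time-varying messages. It is weak connectivity that makes the guarantee possible. Senders that acquire feedback can raise the normalized error by at most the mutual information rate between their messages and the data of the receivers, and this bound is sharp as the dimension grows.
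\end{abstract}

\begin{IEEEkeywords}
Weakly-connected graphs, diffusion strategies, adaptive combination weights, malicious agents, Stein phenomenon, mutual information.
\end{IEEEkeywords}

\section{Introduction}
Diffusion strategies allow networked agents to learn a parameter $w\in\mathbb{R}^M$ from streaming data. Each agent alternates a stochastic gradient step with a convex combination of the iterates in its neighborhood \cite{Sayed14}. Over a strongly-connected graph, every agent has a say in the outcome. Ying and Sayed \cite{YS} showed that this fails over weakly-connected graphs, where some sub-networks send information and receive none. The limit point and the first-order performance of every receiving agent are then set by the senders alone. In their two-agent example, a weight of three percent is enough to make the receiver adopt a classifier that is wrong for its data. Similar effects were later established in social learning \cite{Salami,Matta}.

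A receiving agent can protect itself by ignoring its neighbors. But the analysis in \cite{YS} also shows what it would give up, since a follower of several accurate senders can outperform each of them. Adaptation of the combination weights is named in \cite{YS} as a safeguard, although it is not analyzed there. This leads to our question: {\em can the weights be adapted so that listening never increases the error, whatever the senders do, and reduces it when they are accurate?} We call a rule with the first property {\em safe}. The senders may know the costs, minimizers, and rules of the receivers. They may, for instance, wait near a receiver's minimizer until they are trusted and then drift away.

We study rules that compute the weights from the current differences between iterates. We first derive a steady-state variance inequality that is valid for any topology and any messages (Theorem~\ref{th.main}). It yields a necessary and sufficient condition for safety (Theorem~\ref{th.safe}), which permits cooperation exactly when $M\ge3$ (Theorem~\ref{th.dim}). An explicit safe rule attains the fixed-weight performance from \cite{YS} up to a constant factor and an $O(1/M)$ fraction of the stand-alone error (Theorem~\ref{th.gain}). Finally, the variance inequality bounds the harm that senders can do by eavesdropping, and this bound is attained as $M$ grows (Theorem~\ref{th.attack}).

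Several earlier works adapt the combination weights. The relative-variance rule \cite{ZTS} and its multitask variants \cite{CRS} use inverse squared distances between iterates. An attacker that tracks its victim can exploit such weights to steer the victim to a chosen point \cite{LAK1}. The clustering scheme of \cite{ZS} runs a second recursion. Its guarantees concern agents that follow the protocol and whose distinct minimizers stay a fixed distance apart as the step-size decreases. Closest in purpose is \cite{LAK2}, where an agent accumulates the losses of its neighbors' iterates on its own data and discards those that score worse than its own. Its regret then obeys the same upper bound as without cooperation, even with Byzantine neighbors. The rules studied here use neither loss evaluations nor memory. They are compared with the {\em exact} first-order stand-alone error, and the guarantee comes with a converse.

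The differential inequality that we arrive at, and the role of dimension three, are classical for a single Gaussian observation \cite{JS,Brown,Stein}. So is shrinkage toward an independent and possibly biased estimate \cite{GS}, and James--Stein steps have been used in recursive filters \cite{MKP}. That theory applies to an agent that keeps a private non-cooperative iterate and shrinks only its output. In a diffusion network, however, the shrunken iterate is fed back into the recursion and passed to the neighbors. It is then biased, non-Gaussian, and dependent on all past messages, and Stein's risk identity no longer applies to it. We overcome this difficulty by comparing the error trajectory with a time-reversed process. That device, including the way mutual information enters, is borrowed from the thermodynamics of feedback \cite{Crooks,SU}. To our knowledge, the resulting inequality and its consequences for networks are new.

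{\em Notation}: Random quantities are in boldface. We write $\|x\|_Q^2=x\T Qx$, $\dv$ for the divergence of a vector field, and $I(\cdot\,;\cdot)$ for mutual information in nats. Since messages need not be stationary, performance is measured by the long-run average
\begin{equation}
\langle \rv{a}_i\rangle\triangleq\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\E\,\rv{a}_i ,
\end{equation}
which equals $\lim_i\E\,\rv{a}_i$ whenever this limit exists.

\section{Weakly-Connected Networks}
We begin by recalling the model and the two performance levels that will serve as benchmarks.

\subsection{Network Model}
Agent $k$ has a neighborhood $\mathcal{N}_k$, which includes $k$, and a cost $J_k(w)$ with minimizer $w_k^o$. Starting from a deterministic $w_{k,0}$, it runs the adapt-then-combine strategy
\begin{align}
\bpsi_{k,i}&=\bw_{k,i-1}-\mu\big[\nabla J_k(\bw_{k,i-1})+\bs_{k,i}(\bw_{k,i-1})\big],\label{eq.adapt}\\
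\bw_{k,i}&=\sum_{\ell\in\mathcal{N}_k}\rv{a}_{\ell k}(i)\,\bpsi_{\ell,i},\label{eq.combine}
\end{align}
with nonnegative weights that add up to one. Unequal step-sizes can be absorbed into the costs. We write $\tw_{k,i}=w_k^o-\bw_{k,i}$.

\begin{assumption}[{\sc Costs}]\label{as.cost}
The Hessian of $J_k$ is Lipschitz and satisfies $\nu I\le\nabla^2J_k(w)\le\delta I$ with $\nu>0$. We set $H_k=\nabla^2J_k(w_k^o)$.
\end{assumption}

\begin{assumption}[{\sc Gradient noise}]\label{as.noise}
The noise $\bs_{k,i}(w)$ is a fixed function of $w$ and of a data sample $\rv{\xi}_{k,i}$. The samples are i.i.d.\ over time and independent across agents. The noise has zero mean and finite fourth moment, and $\E\|\bs_{k,i}(w)-\bs_{k,i}(w')\|^4\le\beta^4\|w-w'\|^4$. The covariance matrix $G_k$ of $\bs_{k,i}(w_k^o)$ is positive definite.
\end{assumption}

As in \cite{YS}, the sub-networks are the maximal sets of agents that can all reach one another. The {\em sending} sub-networks, $s=1,\ldots,S$, have no incoming links, and the others are {\em receiving} sub-networks. No path leads from a sub-network back to an outside agent that sends to it.

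\subsection{Mean-Square-Error Performance}
Suppose the weights are fixed, and sending sub-network $s$ has a primitive combination matrix with Perron vector $p_s$. Its agents approach the minimizer $w_s^\star$ of $\sum_\ell p_{s,\ell}J_\ell$, with first-order mean-square deviation
\begin{equation}
\mathrm{MSD}_s=\frac\mu2\Tr(\bar H_s^{-1}\bar G_s),\qquad
\bar H_s=\sum_\ell p_{s,\ell}\nabla^2J_\ell(w_s^\star),\qquad
\bar G_s=\sum_\ell p_{s,\ell}^2\operatorname{Cov}\big(\bs_{\ell,i}(w_s^\star)\big).
\end{equation}
By \cite[Theorems 1 and 4]{YS}, the limit point of a receiving agent $k$ and its deviation about that point are
\begin{equation}
w_k^\bullet=\sum_s c_k(s)\,w_s^\star,\qquad \mathrm{MSD}_R(k)=\sum_s c_k^2(s)\,\mathrm{MSD}_s,\label{eq.YS}
\end{equation}
where the convex coefficients $c_k(s)$ depend only on the weights. Neither expression involves $J_k$.

An agent that works alone has instead \cite{Sayed14}
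\begin{equation}
\langle\|\tw_{k,i}\|_Q^2\rangle=\mu\Tr(Q\Sigma_k)+o(\mu),\qquad\text{where } H_k\Sigma_k+\Sigma_kH_k=G_k.\label{eq.alone}
\end{equation}
We write $\mathrm{MSD}_k^{\rm nc}=\mu\Tr(\Sigma_k)$. One weighting matrix will play a special role:
\begin{equation}
\Omega_k\triangleq\tfrac12\Sigma_k^{-1}G_k\Sigma_k^{-1}=\tfrac12\big(H_k\Sigma_k^{-1}+\Sigma_k^{-1}H_k\big),\qquad \Tr(\Omega_k\Sigma_k)=\Tr(H_k).\label{eq.Omega}
\end{equation}
When $G_k=\sigma_k^2H_k$, as in linear regression with independent measurement noise, we have $\Omega_k=2H_k/\sigma_k^2$. The $\Omega_k$-weighted error is then, to first order, $4/\sigma_k^2$ times the excess risk $\E J_k(\bw_{k,i})-J_k(w_k^o)$. When $H_k$ and $G_k$ are multiples of the identity, it is a multiple of the MSD.

\section{Adaptive Combination Rules}
\subsection{Regular Rules}
Stand-alone errors have size $\sqrt\mu$, and the gradient step contracts them at a rate of order $\mu$. A neighbor therefore competes evenly with the agent's own data when its weight is of order $\mu$. Accordingly, we consider weights of the form
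\begin{equation}
\rv{a}_{\ell k}(i)=\mu f_{\ell k}(\bd_{k,i})\quad(\ell\ne k),\qquad
\bd_{k,i}\triangleq\operatorname{col}\Big\{\frac{\bpsi_{k,i}-\bpsi_{\ell,i}}{\sqrt\mu}:\ \ell\in\mathcal{N}_k\setminus\{k\}\Big\}.\label{eq.rule}
\end{equation}
The functions $f_{\ell k}\ge0$ are bounded and do not depend on $\mu$, and $\rv{a}_{kk}(i)$ takes the remaining weight. For $d=\operatorname{col}\{d_\ell\}$, let
\begin{equation}
g_k(d)\triangleq-\sum_{\ell\neq k} f_{\ell k}(d)\,d_\ell,\qquad \dot g_k(d)\triangleq\sum_{\ell\ne k}\frac{\partial g_k(d)}{\partial d_\ell}.
\end{equation}
Then (\ref{eq.combine}) reads $\bw_{k,i}=\bpsi_{k,i}+\mu^{3/2}g_k(\bd_{k,i})$. We call $g_k$ the {\em pull} on agent $k$. The $M\times M$ matrix $\dot g_k$ is its Jacobian with respect to the agent's own scaled iterate. A rule is {\em regular} if $g_k$ is twice continuously differentiable and is bounded together with its first two derivatives.

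\subsection{Messages and Feedback}
Let $\cR$ be a set of agents that use regular rules. Let $\rv{\xi}_i$ collect their data at time $i$, and let $\bz_i$ collect the messages $\bpsi_{\ell,i}$ that reach them from outside $\cR$. The outside agents need not run any particular algorithm. We require only causality, namely, that $\rv{\xi}_i$ is independent of $\{\rv{\xi}_j,\bz_j:j<i\}$. The {\em feedback rate} is
\begin{equation}
\cI\triangleq\limsup_{T\to\infty}\frac1T\,I(\rv{\xi}_1,\ldots,\rv{\xi}_T;\,\bz_1,\ldots,\bz_T).
\end{equation}
If $\cR$ is a receiving sub-network, its data never reach the agents that send to it. The messages are then independent of the data, so that $\cI=0$. The same is true when $\cR$ is the union of all receiving sub-networks, or an entire network without outside messages.

\section{Steady-State Variance Inequality}
Given weighting matrices $Q_k\ge0$, let $P_k$ solve $H_kP_k+P_kH_k=Q_k$, and define
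\begin{equation}
B_k\triangleq2\Sigma_kP_k,\qquad
\Phi_k(d)\triangleq\Tr\big(B_k\dot g_k(d)\big)+\tfrac12\big\|(I+B_k)g_k(d)\big\|^2_{G_k^{-1}}.\label{eq.Phi}
\end{equation}
Observe that $\Phi_k$ depends only on the cost, noise, and rule of agent $k$.

\begin{theorem}[{\sc Variance inequality}]\label{th.main}
Assume the agents in $\cR$ satisfy Assumptions~\ref{as.cost}--\ref{as.noise} and use regular rules. Then
\begin{equation}
\Big\langle\sum_{k\in\cR}\Big(\|\tw_{k,i}\|^2_{Q_k}-\mu\,\Phi_k(\bd_{k,i})\Big)\Big\rangle\;\le\;\mu\sum_{k\in\cR}\Tr(Q_k\Sigma_k)+\cI+o(\mu).\label{eq.main}
\end{equation}
The term $o(\mu)$ is uniform over all causal messages. It is also uniform over the minimizers $w_k^o$, when each cost is translated together with its gradient noise.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app.main}.
\end{IEEEproof}

The first term on the right of (\ref{eq.main}) is the stand-alone level (\ref{eq.alone}). The uniformity matters because the delicate cases are those in which messages or minimizers differ by $O(\sqrt\mu)$, so that a distance test cannot separate them.

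\section{Safe Combination Rules}
\subsection{Characterization}
\begin{definition}[{\sc Safety}]
A regular rule for agent $k$ is {\em safe} for the noise covariance $G_k$ if
$\langle\|\tw_{k,i}\|^2_{\Omega_k}\rangle\le\mu\Tr(H_k)+o(\mu)$
for every cost and gradient noise that satisfy Assumptions~\ref{as.cost}--\ref{as.noise} with this covariance, and for all messages that are independent of the agent's data. The messages may depend on $\mu$.
\end{definition}

This definition involves a single agent. The next result shows that safe rules also remain safe when they are interconnected, in which case neighbors do depend on each other's data.

\begin{theorem}[{\sc Safe rules}]\label{th.safe}
A regular rule is safe if, and only if,
\begin{equation}
\Tr\big(\dot g_k(d)\big)+2\|g_k(d)\|^2_{G_k^{-1}}\le0\qquad\text{for all } d.\label{eq.S}
\end{equation}
If every agent in $\cR$ uses a safe rule, then, for every topology,
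\begin{equation}
\Big\langle\sum_{k\in\cR}\|\tw_{k,i}\|^2_{\Omega_k}\Big\rangle\le\mu\sum_{k\in\cR}\Tr(H_k)+\cI+o(\mu).\label{eq.net}
\end{equation}
In particular, to first order, no receiving sub-network has a larger total error than its agents would have alone.
\end{theorem}
\begin{IEEEproof}
For $Q_k=\Omega_k$, relation (\ref{eq.Omega}) gives $P_k=\frac12\Sigma_k^{-1}$ and $B_k=I$. Thus $\Phi_k$ is the left side of (\ref{eq.S}), and Theorem~\ref{th.main} shows that (\ref{eq.S}) implies both safety and (\ref{eq.net}). Appendix~\ref{app.nec} shows that if (\ref{eq.S}) fails at one point, then constant messages harm an agent that has a suitable quadratic cost.
\end{IEEEproof}

If the receiving agents form no directed cycles, apart from self-loops, then each of them is a sub-network, and the guarantee holds agent by agent.

\subsection{The Critical Dimension}
Fix nominal weights $\bar a_{\ell k}\ge0$ that add up to one over $\ell\in\mathcal{N}_k\setminus\{k\}$. Write $\bar{\bpsi}_{k,i}=\sum_\ell\bar a_{\ell k}\bpsi_{\ell,i}$ and $\bar d=\sum_\ell\bar a_{\ell k}d_\ell$. For $\gamma,\epsilon>0$, consider
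\begin{equation}
\bw_{k,i}=\big(1-\rv{\alpha}_k(i)\big)\bpsi_{k,i}+\rv{\alpha}_k(i)\,\bar{\bpsi}_{k,i},\qquad
\rv{\alpha}_k(i)=\frac{\gamma\mu^2}{\epsilon\mu+\|\bpsi_{k,i}-\bar{\bpsi}_{k,i}\|^2_{G_k^{-1}}}.\label{eq.JS}
\end{equation}
This rule is regular, with pull $g_k=-\gamma\bar d/(\epsilon+t)$, where $t=\|\bar d\|^2_{G_k^{-1}}$.

\begin{theorem}[{\sc Critical dimension}]\label{th.dim}
If $M\le2$, every safe rule has $g_k\equiv0$, so that $\bw_{k,i}=\bpsi_{k,i}$. If $M\ge3$, rule (\ref{eq.JS}) is safe if, and only if, $\gamma\le(M-2)/2$. In this case, moreover, every safe rule of the form $f_{\ell k}(d)=\bar a_{\ell k}f(\bar d)$ satisfies
\begin{equation}
f(\bar d)\le\frac{M-2}{2\|\bar d\|^2_{G_k^{-1}}}.\label{eq.env}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix a point $d^\circ$ and introduce the field
\begin{equation}
v(u)\triangleq G_k^{-1/2}g_k\big(\operatorname{col}\{d^\circ_\ell+G_k^{1/2}u\}\big),\qquad u\in\mathbb{R}^M.\label{eq.v}
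\end{equation}
Condition (\ref{eq.S}) gives $\dv v+2\|v\|^2\le0$. Multiply by $\chi^2$, with $\chi$ Lipschitz and compactly supported, and integrate by parts. We get $\int\chi^2\|v\|^2\le\int\chi\,v\T\nabla\chi$, and hence $\int\chi^2\|v\|^2\le\int\|\nabla\chi\|^2$. Take $\chi$ to be $2-\ln\|u\|/\ln r$ clipped to $[0,1]$. For $M\le2$ the last integral vanishes as $r\to\infty$, so $v\equiv0$.

For rule (\ref{eq.JS}), the left side of (\ref{eq.S}) equals
\begin{equation}
-\gamma\,\frac{M\epsilon+(M-2-2\gamma)t}{(\epsilon+t)^2},\label{eq.PhiJS}
\end{equation}
which proves the second claim. For the third, let $\|e\|_{G_k^{-1}}=1$ and $q(r)=r^2f(re)$. Condition (\ref{eq.S}) becomes $rq'\ge q(2q-M+2)$. If $2q>M-2$ at some radius, then from there on $rq'\ge cq^2$ for some $c>0$. This makes $q$ infinite at a finite radius, which is impossible.
\end{IEEEproof}

The choice $\gamma=(M-2)/2$ approaches the envelope (\ref{eq.env}) as $\epsilon\to0$. Rule (\ref{eq.JS}) requires no knowledge of the graph, the neighbors' statistics, or $H_k$. It also remains safe if $G_k$ is replaced in it by a positive definite lower bound, since the left side of (\ref{eq.S}) is then at most (\ref{eq.PhiJS}).

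\subsection{Unweighted Deviation}
Theorem~\ref{th.main} can also protect the plain MSD of anisotropic agents. For $Q_k=I$ we have $B_k=\Sigma_kH_k^{-1}$. Replace $G_k^{-1}$ by $H_k^{-1}$ in (\ref{eq.JS}) and in $t$. Since $H_k^{-1}B_k\le\lambda_{\max}(B_k)H_k^{-1}$, definition (\ref{eq.Phi}) gives
\begin{equation}
\Phi_k\le-\frac{\gamma}{\epsilon+t}\Big[\Tr(B_k)-2\lambda_{\max}(B_k)-\frac\gamma2\big\|G_k^{-1/2}(I+B_k)H_k^{1/2}\big\|^2\Big].
\end{equation}
Suppose $\Tr(B_k)>2\lambda_{\max}(B_k)$ for all $k\in\cR$, which is the analogue of Bock's effective-dimension condition \cite{Bock}. Then, for small $\gamma$, the total MSD over $\cR$ is at most $\sum_k\mathrm{MSD}_k^{\rm nc}+\cI+o(\mu)$.

\section{Benefit of Listening}
We next verify that a safe rule can retain much of the advantage in (\ref{eq.YS}). Consider an agent $k$ whose other neighbors all belong to sending sub-networks. The coefficient $c_k(s)$ in (\ref{eq.YS}) is then the sum of the $\bar a_{\ell k}$ over sub-network $s$, for any fixed positive value of $\alpha_k$.

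\begin{theorem}[{\sc MSD performance}]\label{th.gain}
Let $M\ge3$ and let Assumptions~\ref{as.cost}--\ref{as.noise} hold. Assume the sending sub-networks run (\ref{eq.adapt})--(\ref{eq.combine}) with fixed primitive combination matrices. Assume agent $k$ has $G_k=\sigma_k^2H_k$ and uses (\ref{eq.JS}) with $\gamma=(M-2)/2$. Then, with $\kappa=\max_s\|H_k^{-1}\bar H_s\|$ and uniformly in $w_k^o$,
\begin{equation}
\langle\|\tw_{k,i}\|^2\rangle\le\|w_k^\bullet-w_k^o\|^2+(1+\kappa)^2\,\mathrm{MSD}_R(k)+\frac{4+\sqrt{8\epsilon\Tr(H_k)}}{M}\,\mathrm{MSD}_k^{\rm nc}+o(\mu).\label{eq.gain}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app.gain}.
\end{IEEEproof}

For small $\epsilon$, accurate senders thus reduce the error to a fraction of about $4/M$ of its stand-alone value, or less. By Theorem~\ref{th.safe}, the same rule loses nothing in excess risk when the senders are wrong.

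\section{Effect of Feedback}
No rule with a nonzero pull can withstand senders that observe $\bpsi_{k,i}$. They can hold $\bd_{k,i}$ at a point where $g_k\ne0$. For a quadratic cost with additive noise, this shifts the mean of the iterate and leaves its covariance unchanged. Inequality (\ref{eq.net}) interpolates between this situation and weak connectivity: each nat of feedback per iteration adds at most one unit of error. The next result shows that this rate of exchange cannot be improved.

\begin{theorem}[{\sc Sharpness}]\label{th.attack}
Consider one receiving agent with cost $\frac12\|w\|^2$ and additive $\mathcal{N}(0,I)$ gradient noise, which listens to one sender through (\ref{eq.JS}) with $\gamma=(M-2)/2$. For every $\iota>0$ there is a constant $C_\iota$ with the following property. For large $M$, then small enough $\epsilon$, and then small enough $\mu$, there is a causal sender for which
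\begin{equation}
\cI\le\mu M\iota\Big(1+\frac3{\sqrt M}\Big),\qquad
\langle\|\tw_{k,i}\|^2_{\Omega_k}\rangle\ge\big(\mu\Tr(H_k)+\mu M\iota\big)\Big(1-\frac{C_\iota}{\sqrt M}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app.attack}.
\end{IEEEproof}

\section{A Two-Agent Example}
We illustrate the results on the two-agent topology from \cite{YS}, where the error can be found in closed form. Let the receiver have the cost and noise of Theorem~\ref{th.attack}, and let a stubborn sender transmit $\sqrt\mu\,\theta$. If the weight depends only on $\|d\|$, then $g_k=\frac12\nabla\ln\phi$ for a positive function $\phi$. By Lemma~\ref{lem.sde} in Appendix~\ref{app.nec}, the limiting density of $\bw_{k,i}/\sqrt\mu$ is $e^{-\|x\|^2}\phi(x-\theta)/Z(\theta)$, where $Z(\theta)=\int e^{-\|u+\theta\|^2}\phi(u)\,du$. Differentiating under the integral gives
\begin{equation}
\lim_{\mu\to0}\frac{\langle\|\tw_{k,i}\|^2\rangle}{\mathrm{MSD}_k^{\rm nc}}=1+\frac{\Tr\big(\nabla^2Z(\theta)\big)}{2M\,Z(\theta)}.\label{eq.ratio}
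\end{equation}
Moving the derivatives onto $\phi$ shows that $\Tr(\nabla^2Z)/Z=2\,\E\,\Phi_k$ for $Q_k=\Omega_k$. Hence (\ref{eq.main}) holds with equality in this example.

If (\ref{eq.ratio}) never exceeds one, then $Z$ is positive and superharmonic. For $M\le2$ this forces $Z$ to be constant, and then $\phi$ is constant by uniqueness of Laplace transforms. Thus, for distance-based weights, the impossibility in Theorem~\ref{th.dim} persists when the curvature is known.

For $M\ge3$, take (\ref{eq.JS}) with $\gamma=(M-2)/2$ and let $\epsilon\to0$. Then $\phi$ increases to the Newtonian kernel $\|u\|^{2-M}$. If $\omega$ is the area of the unit sphere, we get $\Tr(\nabla^2Z)=-(M-2)\,\omega\,e^{-\|\theta\|^2}$. Integration in polar coordinates gives $Z=\frac\omega2e^{-\|\theta\|^2}\,{}_1F_1(1;M/2;\|\theta\|^2)$, in terms of the confluent hypergeometric function. The ratio (\ref{eq.ratio}) becomes
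\begin{equation}
1-\frac{1-2/M}{{}_1F_1(1;M/2;\|\theta\|^2)}.
\end{equation}
It equals $2/M$ for a correct sender and increases toward one as the sender moves away. With any fixed weight, the corresponding ratio is $2\|\theta\|^2/M$, which is unbounded.

\section{Concluding Remarks}
The absence of feedback lets senders dominate a network with fixed weights. We showed that it also lets receivers with adaptive weights listen at no risk, provided the dimension is at least three. We identified all regular rules with this property, and determined how the guarantee degrades with feedback. The results concern long-run averages to first order in the step-size. In a sub-network with cycles, they bound the total error rather than each individual error. The converse statements do not cover rules that use memory or additional data.

\appendices
\section{Proof of Theorem~\ref{th.main}}\label{app.main}
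In this appendix, $C$ denotes constants that do not depend on $\mu$, the messages, the minimizers, or the integers $\tau$ and $m$ introduced below. Constants $C_\tau$ may depend on $\tau$. For random vectors, $O(\cdot)$ refers to the root-mean-square norm.

\subsection{Scaled Error Recursion}
Let $n=M|\cR|$, and stack over $k\in\cR$:
\begin{equation*}
\bx_i=\operatorname{col}\Big\{\frac{\bw_{k,i}-w_k^o}{\sqrt\mu}\Big\},\qquad
\by_i=\operatorname{col}\Big\{\frac{\bpsi_{k,i}-w_k^o}{\sqrt\mu}\Big\},\qquad
\bn_i=-\operatorname{col}\{\bs_{k,i}(w_k^o)\}.
\end{equation*}
The symbols $H,G,\Sigma,\Omega,Q,P,B$ denote block diagonal matrices. The combination step reads $\bx_i=\by_i+\mu\bg_i(\by_i)$. Here the map $\bg_i:\mathbb{R}^n\to\mathbb{R}^n$ stacks the pulls and is determined by $\bz_i$. By regularity, it lies in the set $\mathcal{K}$ of $C^1$ maps for which $\|g\|$, $\|\nabla g\|$, and the Lipschitz constant of $\nabla g$ are at most a fixed $C_0$. This set is convex. By the Arzel\`a--Ascoli theorem, it is compact and metrizable under locally uniform convergence of $g$ and $\nabla g$.

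For $g\in\mathcal{K}$, define
\begin{equation*}
\Phi[g]=\dv(Bg)+\tfrac12\|(I+B)g\|^2_{G^{-1}},\qquad F[g](x)=\|x\|_Q^2-\Tr(Q\Sigma)-\Phi[g](x).
\end{equation*}
The function $\Phi[g](x)$ is convex in $g$. It is bounded and Lipschitz in $x$, uniformly over $\mathcal{K}$. Since $B$ is block diagonal, $\Phi[\bg_i](\by_i)=\sum_k\Phi_k(\bd_{k,i})$. We must therefore prove that
\begin{equation}
\langle\rv{F}_i\rangle\le\cI/\mu+o(1),\qquad\text{where } \rv{F}_i\triangleq\|\bx_i\|_Q^2-\Tr(Q\Sigma)-\Phi[\bg_i](\by_i).\label{eq.goal}
\end{equation}

We first bound the moments. Write $\by_i=\rv{a}+\rv{b}$, where $\rv{b}$ is the gradient noise term. Then $\|\rv{a}\|\le(1-\mu\nu)\|\bx_{i-1}\|$. Given the past, $\rv{b}$ has zero mean and fourth moment at most $C\mu^2(1+\mu^2\|\bx_{i-1}\|^4)$. The inequality
$\|a+b\|^4\le\|a\|^4+4\|a\|^2a\T b+8\|a\|^2\|b\|^2+3\|b\|^4$
and Young's inequality give $\E\|\by_i\|^4\le(1-2\mu\nu)\E\|\bx_{i-1}\|^4+C\mu$ for small $\mu$. Moreover, $\|\bx_i\|^4\le(\|\by_i\|+\mu C_0)^4\le(1+\mu\nu)\|\by_i\|^4+C\mu$. Consequently,
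\begin{equation}
\E\|\bx_i\|^4\le C\label{eq.mom}
\end{equation}
after a finite number of iterations, which we discard. Linearizing the gradients at the minimizers now gives
\begin{equation}
\bx_i=\bx_{i-1}+\mu\big[-H\bx_{i-1}+\bg_i(\bx_{i-1})\big]+\sqrt\mu\,\bn_i+\rv{e}_i+O(\mu^{3/2}).\label{eq.lin}
\end{equation}
The term $\rv{e}_i=-\sqrt\mu\operatorname{col}\{\bs_{k,i}(\bw_{k,i-1})-\bs_{k,i}(w_k^o)\}$ is a martingale difference of size $O(\mu)$. The last term accounts for the variation of the Hessians and for replacing $\by_i=\bx_{i-1}+O(\sqrt\mu)$ by $\bx_{i-1}$ inside $\bg_i$.

\subsection{An Auxiliary Recursion}
Fix integers $\tau\ge2$ and $m\ge\max\{2,\delta\}$, and set $\Delta=1/m$ and $K=\tau m$. Consider a vector $\bX_0$ with $\E\|\bX_0\|^4\le C$, random maps $\bar{\bg}_1,\ldots,\bar{\bg}_K\in\mathcal{K}$, and zero-mean vectors $\bN_1,\ldots,\bN_K$ with $\E\|\bN_j\|^4\le C\Delta^2$. Assume that
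\begin{equation}
\bN_{j+1}\ \text{is independent of}\ (\bX_0,\bN_1,\ldots,\bN_j,\bar{\bg}_1,\ldots,\bar{\bg}_j).\label{eq.ind}
\end{equation}
With $\bar{\bg}_0=0$, define
\begin{equation}
\bX_{j+1}=\bX_j+\Delta\,\rv{b}_j(\bX_j)+\bN_{j+1},\qquad \rv{b}_j(x)\triangleq-Hx+\bar{\bg}_j(x).\label{eq.aux}
\end{equation}
This sequence stays within $C_0/\nu$ of the stable linear recursion obtained by deleting the $\bar{\bg}_j$. Hence $\E\|\bX_j\|^4\le C$ and $\bX_{j+1}-\bX_j=O(\sqrt\Delta)$. Let $\bN=(\bN_1,\ldots,\bN_K)$ and $\rv{U}=(\bX_0,\bar{\bg}_1,\ldots,\bar{\bg}_K)$.

\begin{lemma}[{\sc Time reversal}]\label{lem.rev}
If each $\bN_j$ is $\mathcal{N}(0,\Delta G)$, then
\begin{equation}
\frac1K\sum_{j=1}^K\E\,F[\bar{\bg}_j](\bX_j)\le\frac{I(\bN;\rv{U})+C}{\tau}+C\sqrt\Delta.\label{eq.rev}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Pi=\Sigma^{-1}+2P=\Sigma^{-1}(I+B)$, which is symmetric, and define
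\begin{equation*}
\rv{c}_j(x)=(H-G\Sigma^{-1})x+B\bar{\bg}_j(x),\quad
\rv{\Psi}_j=\dv\rv{c}_j+\tfrac12\|\rv{b}_j+\rv{c}_j\|^2_{G^{-1}},\quad
\rv{\Gamma}_j(x)=x\T\Pi\,\rv{b}_j(x)+\tfrac12\Tr(\Pi G).
\end{equation*}
The Lyapunov equations for $\Sigma$ and $P$ give $\Tr(G\Sigma^{-1})=2\Tr(H)$, $\Tr(PG)=\Tr(Q\Sigma)$, and $x\T\Pi Hx=\|x\|^2_\Omega+\|x\|_Q^2$. Expanding, we find
\begin{align*}
\rv{\Psi}_j(x)&=\|x\|_\Omega^2-\Tr(H)-x\T\Pi\bar{\bg}_j(x)+\Phi[\bar{\bg}_j](x),\\
\rv{\Gamma}_j(x)&=-\|x\|_\Omega^2+\Tr(H)+x\T\Pi\bar{\bg}_j(x)-\|x\|_Q^2+\Tr(Q\Sigma),
\end{align*}
so that
\begin{equation}
F[\bar{\bg}_j]=-\rv{\Psi}_j-\rv{\Gamma}_j.\label{eq.split}
\end{equation}
The second term telescopes. Indeed, (\ref{eq.ind}) gives
$\frac12\E\|\bX_{j+1}\|_\Pi^2-\frac12\E\|\bX_j\|_\Pi^2=\Delta\,\E\,\rv{\Gamma}_j(\bX_j)+O(\Delta^2)$, and therefore
\begin{equation}
-\Delta\sum_{j=m}^{K-1}\E\,\rv{\Gamma}_j(\bX_j)\le C+C\tau\Delta.\label{eq.energy}
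\end{equation}

To treat the first term, let $\varphi_t$ be the density of $\mathcal{N}(0,tG)$. For a fixed value of $\rv{U}$, put
\begin{equation*}
q(X_1,\ldots,X_K)=\frac{\prod_{j=0}^{m-1}\varphi_\Delta(X_{j+1}-X_j)}{\varphi_1(X_m-X_0)}\;
\prod_{j=m}^{K-1}\varphi_\Delta\big(X_{j+1}-X_j+\Delta\,c_j(X_{j+1})\big)\;\varphi_1(X_K).
\end{equation*}
Integrating first over $X_1,\ldots,X_{m-1}$, and then over $X_m,\ldots,X_K$ in this order, shows that $q$ is a probability density. It describes a path that runs backward with drift $c_j$ and ends with a Gaussian bridge to $X_0$.

For fixed $\rv{U}$, the map $(N_j)\mapsto(X_j)$ in (\ref{eq.aux}) is a triangular bijection with unit Jacobian. Hence $\rv{\Lambda}=q(\bX_1,\ldots,\bX_K)/\prod_j\varphi_\Delta(\bN_j)$, viewed as a function of $(\bN,\rv{U})$, has mean one under the product of their marginal laws. The Donsker--Varadhan inequality \cite{PW} then gives, under the joint law,
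\begin{equation}
\E\ln\rv{\Lambda}\le I(\bN;\rv{U}).\label{eq.DV}
\end{equation}

We now evaluate the left side. The two factors $\varphi_1$ contribute at least $-\frac12\E\|\bX_K\|^2_{G^{-1}}\ge-C$. By (\ref{eq.ind}), each index $j<m$ contributes $-\frac\Delta2\E\|\rv{b}_j(\bX_j)\|^2_{G^{-1}}$, for a total of at least $-C$. Each index $j\ge m$ contributes
\begin{equation*}
-\E\,\bN_{j+1}\T G^{-1}\rv{c}_j(\bX_{j+1})-\frac\Delta2\,\E\|\rv{b}_j(\bX_j)+\rv{c}_j(\bX_{j+1})\|^2_{G^{-1}}.
\end{equation*}
Conditionally on the variables in (\ref{eq.ind}), the map $\rv{c}_j$ is fixed and $\bX_{j+1}$ is a translate of $\bN_{j+1}$. Gaussian integration by parts turns the first expectation into $\Delta\,\E\dv\rv{c}_j(\bX_{j+1})$. Since $\rv{c}_j$ and its divergence are Lipschitz, the contribution is $-\Delta\,\E\,\rv{\Psi}_j(\bX_j)+O(\Delta^{3/2})$. Thus (\ref{eq.DV}) yields
\begin{equation}
-\Delta\sum_{j=m}^{K-1}\E\,\rv{\Psi}_j(\bX_j)\le I(\bN;\rv{U})+C+C\tau\sqrt\Delta.\label{eq.entropy}
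\end{equation}
Add (\ref{eq.energy}) and (\ref{eq.entropy}), use (\ref{eq.split}), and divide by $K\Delta=\tau$. The $m$ remaining terms in (\ref{eq.rev}) contribute at most $Cm/K=C/\tau$.
\end{IEEEproof}

\subsection{Comparison with the Network}
Let $\mu\le\Delta^2$ and $L=\lfloor\Delta/\mu\rfloor$. Consider a block of $KL$ iterations that follows time $i_0$, and divide it into the windows $W_j=\{i_0+(j-1)L+1,\ldots,i_0+jL\}$. Drive (\ref{eq.aux}) with
\begin{equation}
\bX_0=\bx_{i_0},\qquad\bN_j=\sqrt\mu\sum_{i\in W_j}\bn_i,\qquad\bar{\bg}_j=\frac1L\sum_{i\in W_j}\bg_i.\label{eq.drive}
\end{equation}
The moment conditions hold, and (\ref{eq.ind}) follows from causality.

Let $\hat{\bx}_j=\bx_{i_0+jL}$. By (\ref{eq.lin}), the vectors $\bx_{i-1}$, $\bx_i$, and $\by_i$ all equal $\hat{\bx}_j+O(\sqrt\Delta)$ for $i\in W_j$. Summing (\ref{eq.lin}) over $W_j$ therefore gives
\begin{equation*}
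\hat{\bx}_j=\hat{\bx}_{j-1}-\Delta H\hat{\bx}_{j-1}+\Delta\bar{\bg}_j(\hat{\bx}_j)+\bN_j+O(\Delta^{3/2}).
\end{equation*}
It follows that the sequence $\hat{\bx}_j-\Delta\bar{\bg}_j(\hat{\bx}_j)$ starts at $\bX_0$ and satisfies (\ref{eq.aux}) up to an error $O(\Delta^{3/2})$ per step. By the discrete Gronwall inequality, $\bx_i$ and $\by_i$ are within $C_\tau\sqrt\Delta$ of $\bX_j$, in root mean square, for $i\in W_j$. Since $F[g]$ is concave in $g$, we obtain
\begin{equation}
\frac1L\sum_{i\in W_j}\E\,\rv{F}_i\le\frac1L\sum_{i\in W_j}\E\,F[\bg_i](\bX_j)+C_\tau\sqrt\Delta\le\E\,F[\bar{\bg}_j](\bX_j)+C_\tau\sqrt\Delta.\label{eq.window}
\end{equation}

The $\bN_j$ in (\ref{eq.drive}) need not be Gaussian. We claim that, for fixed $\tau$, $m$, and $\eta>0$, there is a $\mu_0>0$ such that (\ref{eq.rev}) holds with an extra $\eta$ on its right side for all $\mu<\mu_0$, all blocks, all messages, and all minimizers.

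Suppose there were counterexamples along a sequence $\mu\to0$. The laws of $(\bN,\rv{U})$ are tight, by the moment bounds and the compactness of $\mathcal{K}$, so a subsequence converges weakly. The limit inherits (\ref{eq.ind}) and the moment bounds, and its $\bN_j$ are $\mathcal{N}(0,\Delta G)$ by the central limit theorem. Each $F[\bar{\bg}_j](\bX_j)$ is a continuous function of $(\bN,\rv{U})$ with bounded second moment, so its expectation converges. Mutual information is lower semicontinuous under weak convergence of the joint law \cite{PW}. The limit would therefore violate Lemma~\ref{lem.rev}, which proves the claim.

\subsection{Summation over Blocks}
Divide the iterations up to time $T$ into consecutive blocks. Write $\rv{\xi}^{i}$ and $\bz^{i}$ for the data and messages up to time $i$. In the block that follows $i_0$, the variable $\rv{U}$ is a function of $(\rv{\xi}^{i_0},\bz^T)$. The variable $\bN$ is a function of the data $\rv{\xi}_{\rm block}$ within the block, and these are independent of $\rv{\xi}^{i_0}$. Therefore,
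\begin{equation*}
I(\bN;\rv{U})\le I(\rv{\xi}_{\rm block};\rv{\xi}^{i_0},\bz^T)=I(\rv{\xi}_{\rm block};\bz^T\,|\,\rv{\xi}^{i_0}).
\end{equation*}
By the chain rule, these quantities add up to at most $I(\rv{\xi}^T;\bz^T)$. Combining (\ref{eq.window}) with the claim, and using $KL/\tau\le1/\mu$, we get
\begin{equation*}
\langle\rv{F}_i\rangle\le\frac{\cI}{\mu}+\frac C\tau+C_\tau\sqrt\Delta+\eta\qquad\text{for all }\mu<\mu_0.
\end{equation*}
Choosing $\tau$ large, then $m$ large, and then $\eta$ small proves (\ref{eq.goal}) with the stated uniformity.

\section{Necessity of Condition (\ref{eq.S})}\label{app.nec}
We use a standard property of Euler schemes; see \cite{MSH} for more general statements.

\begin{lemma}[{\sc Limiting law}]\label{lem.sde}
Let $h,\sigma>0$, let $v$ be bounded and Lipschitz, and let $v_\mu$ be continuous maps that converge uniformly to $v$. Consider
$\bu_{i+1}=(1-\mu h)\bu_i+\mu v_\mu(\bu_i)+\sigma\sqrt\mu\,\bn_{i+1}$
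with i.i.d.\ $\mathcal{N}(0,I)$ noise and an initial value with finite moments. As $i\to\infty$ and then $\mu\to0$, $\bu_i$ converges in law, with all its moments, to the unique invariant law of the diffusion with drift $-hu+v(u)$ and noise covariance $\sigma^2I$. Under this law,
\begin{equation}
h\,\E\bu=\E v(\bu),\qquad 2h\,\E\bu\bu\T=\sigma^2I+\E\big[\bu\,v(\bu)\T+v(\bu)\,\bu\T\big].\label{eq.stat}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The chain and the diffusion stay within $\sup\|v_\mu\|/h$ and $\sup\|v\|/h$, respectively, of their linear Gaussian versions. Their moments are therefore uniformly bounded. Both have positive transition densities, so each converges to a unique invariant law. The chain approximates the diffusion over finite time intervals, by Gronwall's inequality. Hence every weak limit point of its invariant laws is invariant for the diffusion. Relations (\ref{eq.stat}) follow from It\^o's formula.
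\end{IEEEproof}

Suppose (\ref{eq.S}) fails at $d^\circ$. The field $v$ in (\ref{eq.v}) then satisfies $\dv v(0)+2\|v(0)\|^2>0$. Take $J_k(w)=\frac h2\|w\|^2$, additive $\mathcal{N}(0,G_k)$ noise, and the constant messages $-\sqrt\mu\,d_\ell^\circ$. Then $\Omega_k=2h^2G_k^{-1}$. The vector $\bu_i=G_k^{-1/2}\bpsi_{k,i}/\sqrt\mu$ satisfies Lemma~\ref{lem.sde} with $v_\mu=(1-\mu h)v$ and $\sigma=1$. Since $\bw_{k,i}=\bpsi_{k,i}+O(\mu^{3/2})$, relation (\ref{eq.stat}) gives
\begin{equation}
\lim_{\mu\to0}\mu^{-1}\langle\|\tw_{k,i}\|^2_{\Omega_k}\rangle=2h^2\,\E\|\bu\|^2=\Tr(H_k)+2h\,\E\,\bu\T v(\bu).\label{eq.nec}
\end{equation}
Now let $h\to\infty$. Comparison with the linear diffusion gives $\E\|\bu\|^3=O(h^{-3/2})$. Then (\ref{eq.stat}) gives $h\,\E\bu\to v(0)$ and $2h\,\E\bu\bu\T\to I$. Expanding $v$ about the origin, we conclude that
\begin{equation*}
2h\,\E\,\bu\T v(\bu)\;\to\;2\|v(0)\|^2+\dv v(0)>0.
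\end{equation*}
Thus (\ref{eq.nec}) exceeds $\Tr(H_k)$ for large $h$, and the rule is not safe.

\section{Proof of Theorem~\ref{th.gain}}\label{app.gain}
We take $\cR=\{k\}$, drop the subscript $k$, and set $\theta=(w^\bullet-w^o)/\sqrt\mu$. If $\|\theta\|$ exceeds a large enough constant, then (\ref{eq.gain}) already follows from (\ref{eq.mom}). We may therefore assume that $\theta$ is bounded.

We first linearize the senders. In steady state, $\E\|w_s^\star-\bw_{\ell,i}\|^4=O(\mu^2)$ for each agent $\ell$ of sub-network $s$ \cite[Theorem 2]{YS}. The stochastic gradients thus have bounded second moments. Since the combination matrix is primitive, $\bw_{\ell,i}$ and $\bpsi_{\ell,i}$ are within $O(\mu)$ of the centroid $\sum_\ell p_{s,\ell}\bw_{\ell,i}$. Linearizing the recursion of the centroid about $w_s^\star$ leaves a remainder $O(\mu^2)$ and a martingale difference $O(\mu^{3/2})$. Each of these accumulates to $O(\mu)$ under the contraction $I-\mu\bar H_s$. Hence
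\begin{equation*}
\bpsi_{\ell,i}=w_s^\star+\sqrt\mu\,\rv{\zeta}_{s,i}+O(\mu),\qquad
\rv{\zeta}_{s,i}=(I-\mu\bar H_s)\rv{\zeta}_{s,i-1}-\sqrt\mu\sum_\ell p_{s,\ell}\bs_{\ell,i}(w_s^\star).
\end{equation*}
The $\rv{\zeta}_{s,i}$ are independent across $s$. In steady state they have zero mean and $\E\|\rv{\zeta}_{s,i}\|^2=\mathrm{MSD}_s/\mu+O(\mu)$. Put $V=\mathrm{MSD}_R(k)/\mu$ and
\begin{equation*}
\rv{\zeta}_i=\theta+\sum_sc(s)\rv{\zeta}_{s,i},\qquad
\rv{\eta}_i=\sum_sc(s)H^{-1}\bar H_s\rv{\zeta}_{s,i},\qquad
\bu_i=\bx_i-\rv{\zeta}_i,\qquad \rv{t}_i=\|\bu_i\|^2_{G^{-1}}.
\end{equation*}
Up to $O(\mu)$, we have $\E\|\rv{\zeta}_i\|^2=\|\theta\|^2+V$ and $\E\|\rv{\eta}_i\|^2\le\kappa^2V$. Also, $(\bpsi_{i}-\bar{\bpsi}_{i})/\sqrt\mu$ is within $O(\sqrt\mu)$ of both $\bu_i$ and $\bu_{i-1}$. By (\ref{eq.lin}),
\begin{equation*}
\bu_{i+1}=\bu_i-\mu H(\bx_i-\rv{\eta}_i)-\frac{\mu\gamma\,\bu_i}{\epsilon+\rv{t}_i}+\rv{m}_{i+1}+O(\mu^{3/2}),
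\end{equation*}
where $\rv{m}_{i+1}$ is a martingale difference with covariance $\mu(G+\sum_sc^2(s)\bar G_s)+O(\mu^{3/2})$. Using $G=\sigma^2H$ and $2\gamma=M-2$, we obtain
\begin{multline}
\mu^{-1}\big(\E\|\bu_{i+1}\|^2_{H^{-1}}-\E\|\bu_i\|^2_{H^{-1}}\big)+2\,\E(\bx_i-\rv{\zeta}_i)\T(\bx_i-\rv{\eta}_i)\\
=\sigma^2\Big(2+(M-2)\,\E\frac{\epsilon}{\epsilon+\rv{t}_i}\Big)+\sum_sc^2(s)\Tr(H^{-1}\bar G_s)+O(\sqrt\mu).\label{eq.virial}
\end{multline}
The first term on the left averages to zero over time. The sum over $s$ is at most $2\kappa V$, because $H^{-1}\le\kappa\bar H_s^{-1}$.

Next, Theorem~\ref{th.main} with $Q=\Omega$ and $\cI=0$, together with (\ref{eq.PhiJS}), gives $\langle\gamma M\epsilon/(\epsilon+\rv{t}_i)^2\rangle\le\Tr(H)+o(1)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
(M-2)\Big\langle\frac\epsilon{\epsilon+\rv{t}_i}\Big\rangle\le\sqrt{2\epsilon\Tr(H)}+o(1).
\end{equation*}
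Finally, $\|x\|^2\le2(x-\zeta)\T(x-\eta)+\|\zeta\|^2+\|\eta\|^2$, since the two sides differ by $\|x-\zeta-\eta\|^2$. Averaging (\ref{eq.virial}) over time therefore yields
\begin{equation*}
\langle\|\bx_i\|^2\rangle\le\|\theta\|^2+(1+\kappa)^2V+\sigma^2\big(2+\sqrt{2\epsilon\Tr(H)}\big)+o(1).
\end{equation*}
Multiplying by $\mu$ and using $\mathrm{MSD}^{\rm nc}=\mu M\sigma^2/2$ gives (\ref{eq.gain}).

\section{Proof of Theorem~\ref{th.attack}}\label{app.attack}
Here $\Omega=2I$, $\Tr(H)=M$, and $g(d)=-\gamma d/(\epsilon+\|d\|^2)$. Set $h=1+2\iota$, $\rho=M^{-1/2}$, and $\varsigma=(1+\rho)/(2h)$. Choose $\theta$ with $\|\theta\|^2=M\varsigma(1+\iota)/h$. The sender transmits $\sqrt\mu\,\bz_i$, where $\bz_1=0$, $\bd_i=\by_i-\bz_i$, and
\begin{equation}
\bz_{i+1}=(1-\mu)\bz_i+\mu h\theta+\big(2\iota\mu\,\bd_i+\sqrt{\mu\rho}\,\bn'_{i+1}\big).\label{eq.att}
\end{equation}
The $\bn'_i$ are i.i.d.\ $\mathcal{N}(0,I)$ and independent of the data. The sender learns about the receiver only through the Gaussian channel in the last parentheses. A channel with input $\rv{a}$ and noise covariance $\sigma^2I$ carries at most $\E\|\rv{a}\|^2/(2\sigma^2)$ nats. The chain rule therefore gives
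\begin{equation}
\cI\le\frac{2\iota^2\mu}{\rho}\,\langle\|\bd_i\|^2\rangle.\label{eq.rate}
\end{equation}
Subtracting (\ref{eq.att}) from $\by_{i+1}=(1-\mu)(\by_i+\mu g(\bd_i))+\sqrt\mu\,\bn_{i+1}$, we find
\begin{equation*}
\bd_{i+1}=(1-\mu h)\bd_i+\mu\big[(1-\mu)g(\bd_i)-h\theta\big]+\sqrt\mu\,(\bn_{i+1}-\sqrt\rho\,\bn'_{i+1}).
\end{equation*}
Lemma~\ref{lem.sde} applies with $v=g-h\theta$ and $\sigma^2=1+\rho$. The drift is a gradient, so the limiting vector $\bd$ has density proportional to
\begin{equation*}
\exp\big(-\|d+\theta\|^2/(2\varsigma)\big)\,(\epsilon+\|d\|^2)^{-\gamma/(1+\rho)}.
\end{equation*}
This function remains integrable at $\epsilon=0$. By dominated convergence, $2\,\E\,\bd\T g(\bd)\to-(M-2)$ as $\epsilon\to0$.

Given $\|\bd\|$, the direction of $\bd$ has a von Mises--Fisher law about $-\theta$ with concentration $r=\|\bd\|\|\theta\|/\varsigma$. The length of its mean is the ratio of modified Bessel functions $I_{M/2}(r)/I_{M/2-1}(r)$. This ratio is at most $r/M$, because $I_{M/2-1}-I_{M/2+1}=(M/r)I_{M/2}$. Hence
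\begin{equation}
\E\bd=-a\theta,\qquad 0\le a\le\frac{\E\|\bd\|^2}{M\varsigma}.\label{eq.vmf}
\end{equation}
Taking traces in (\ref{eq.stat}), we get, for small $\epsilon$,
\begin{equation*}
2\iota\,\E\|\bd\|^2\le2h\big(\E\|\bd\|^2-a\|\theta\|^2\big)=M(1+\rho)+2\,\E\,\bd\T g(\bd)<M\rho+3.
\end{equation*}
Together with (\ref{eq.rate}), this proves the bound on $\cI$ for small $\mu$. Together with (\ref{eq.vmf}), it gives $a\le4h/(\iota\sqrt M)$.

It remains to bound the error. Since $\bx_i=(1-\mu)\bx_{i-1}+\mu g(\bd_i)+\sqrt\mu\,\bn_i$, the limiting mean of $\bx_i$ is $\E g(\bd)$, which equals $h(1-a)\theta$ by (\ref{eq.stat}). Consequently,
\begin{equation*}
\liminf_{\mu\to0}\mu^{-1}\langle\|\tw_i\|_\Omega^2\rangle\ge2h^2(1-a)^2\|\theta\|^2=(1+\rho)(1-a)^2M(1+\iota).
\end{equation*}
The theorem follows with $C_\iota=8(1+2\iota)/\iota$.

\end{document}
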